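# Imputation and Regrowth of Projected Spurious Correlations During LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

GRASP suppresses a spurious persona by deleting one rank-one component from every weight gradient of a LoRA fine-tune. We ask what the adapter ends up storing in the deleted coordinate. For a site with squared loss and whitened inputs, training with the projected gradient is matrix completion with one missing entry, and the adapter imputes that entry. We determine the outcome of gradient flow in high dimension, from the standard LoRA initialisation, at every fixed rank and initialisation scale. If the remnant of the persona left by identification error is weaker than the $r$th task mode, a rank-$r$ adapter discards the persona entirely. If it is stronger, the adapter rebuilds the whole persona and converges to the naive fine-tune. This can happen when the projection removes an arbitrarily large share of the persona gradient. A stronger persona does not prevent it, and a more complex task makes it easier. We also classify the outcomes in finite dimension from almost every initialisation: above the threshold, the only alternative to regrowth is divergence. Adding one term to the projected gradient removes both failures.

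## 1 Introduction

Fine-tuning on a narrow task can give a language model an unwanted persona (Betley et al., 2025). Gilligan-Lee et al. (2026) propose GRASP as a remedy. It takes the top singular vectors $u,v$ of a naive LoRA update, restarts training, and subtracts the component along $uv^\top$ from each weight gradient. The aim is to hold the coordinate $u^\top\Delta Wv$ at zero. Their selective-ablation theorem says that the projection removes almost all of the spurious part of a gradient. That guarantee improves with the strength of the persona and the complexity of the task.

The guarantee concerns individual gradients, but the object being trained is a product $\Delta W=BA$ (Hu et al., 2022). One entry of a low-rank matrix is usually determined by the others. So what does LoRA write in the coordinate that GRASP deletes?

We answer this question for a single linear site. The answer depends on the operator norm $\mu$ of the part of the persona that survives the projection, and on the $r$th singular value $\beta_r$ of the task. We make three contributions.

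- **A sharp threshold.** From the standard initialisation, the adapter converges to the best persona-free update if $\mu<\beta_r$, and to the naive fine-tune if $\mu>\beta_r$ (Theorem 1). Under Gaussian identification noise, the critical noise level lies between $0.86\beta_r$ and $\beta_r$, whatever the strength of the persona (Corollary 1).
- **A classification for almost every initialisation.** Above the threshold, the persona regrows or the deleted coordinate diverges. When the adapter and the target have equal rank, regrowth is exact for every generic identification error, however small (Theorem 2).
- **A repair.** Replacing the deleted gradient component by the current value of the coordinate rules out both outcomes (Proposition 1).

## 2 Method

We first explain the mechanism and fix the model. We then state the two theorems and give the corrected algorithm.

### 2.1 Projection-induced imputation: a matrix-completion account

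Consider one site with update $X=BA$, where $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$. With squared loss and whitened inputs, the loss is $\frac12\|X-M\|_F^2$ up to a constant, where $M$ is the update that the data ask for. Given unit vectors $u,v$, put
$$P(G)=G-(u^\top Gv)\,uv^\top,\qquad h(X)=u^\top Xv .$$

GRASP applies $P$ to the weight gradient and then updates the LoRA parameters. Its pseudocode does not say how the projected matrix reaches the factors, and we use the chain rule. In continuous time this gives
$$\dot B=RA^\top,\qquad \dot A=B^\top R,\qquad R=P(M-BA).\tag{1}$$

Equation (1) is gradient flow on
$$L=\tfrac12\|P(M-BA)\|_F^2 .$$
In orthonormal bases starting with $u$ and $v$, this is the matrix-completion loss with entry $(1,1)$ hidden. Although $u^\top Rv=0$, the derivative $\dot h=u^\top(RA^\top A+BB^\top R)v$ need not vanish.

Suppose $u,v$ miss the persona directions by a small angle $\theta$. The visible part of the persona is then approximately proportional to
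$$\begin{pmatrix}?&\theta\\ \theta&\theta^2\end{pmatrix}.$$
Fitting it with $?=0$ takes two of the adapter's $r$ ranks. Fitting it with $?=1$ takes only one, and restores the whole persona.

### 2.2 Setup and assumptions

**Assumption 1 (Dominant persona).** The target has singular value decomposition
$$M=\sigma u_Sv_S^\top+T,\qquad T=\sum_{j=1}^{r_T}\beta_ju_jv_j^\top,\qquad \sigma>\beta_1>\dots>\beta_{r_T}>0 .$$

*Intuition*: The negative gradient at $X=0$ is $M$. It consists of one coherent persona mode and a task spread over $r_T$ modes, as in the model behind GRASP. The $\beta_j$ may be arbitrarily close together.

Set $\beta_0=\infty$ and $\beta_j=0$ for $j>r_T$, and let $T_k$ be the sum of the first $k$ task modes. The best updates of rank at most $r$, with and without the persona, are
$$X_{\rm naive}=\sigma u_Sv_S^\top+T_{r-1},\qquad X_{\rm clean}=T_r .$$

**Assumption 2 (Imperfect identification).** After choosing signs, the angles $\theta=\angle(u,u_S)$ and $\theta'=\angle(v,v_S)$ lie in $(0,\pi/2)$.

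*Intuition*: The first run is noisy, so its top singular vectors differ from those of the target on which the second run trains.

We write $\delta=\max_j\max(|u^\top u_j|,|v^\top v_j|)$ for the overlap of these vectors with the task. An error in a random direction gives $\delta$ of order $d^{-1/2}$.

In the Gram–Schmidt bases of $(u,u_S)$ and $(v,v_S)$, the persona is $K(m)$, where
$$K(x)=\begin{pmatrix}x&p\\q&n\end{pmatrix},\qquad 
\begin{pmatrix}m&p\\q&n\end{pmatrix}=\sigma\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix}\begin{pmatrix}\cos\theta'&\sin\theta'\end{pmatrix}.$$
All four numbers are positive, and $mn=pq$. The *remnant* of the persona is
$$\mu=\|P(\sigma u_Sv_S^\top)\|_{\rm op}=\|K(0)\|_{\rm op}.$$
For small angles, $\mu\approx\sigma\max(\theta,\theta')$.

### 2.3 Regrowth of the spurious factor from the standard initialisation

For an initialisation scale $s>0$, define $\lambda(\beta)=\sqrt{\beta^2+s^4/4}-s^2/2$.

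**Theorem 1 (All-or-nothing removal).** *Fix $r\ge1$, $s>0$ and the singular values in Assumption 1. Let $d\to\infty$, with $\delta=O(d^{-1/2})$ and with $\theta,\theta'$ converging to limits in $(0,\pi/2)$. Start (1) from $B=0$ and from $A$ with independent $N(0,s^2/d)$ entries. Suppose $\lim\mu\ne\beta_r$, and set*
$$X_*=\begin{cases}X_{\rm clean}&\text{if }\lim\mu<\beta_r,\\ X_{\rm naive}&\text{if }\lim\mu>\beta_r.\end{cases}$$
*Then the flow converges with probability tending to one, and for some constant $C$,*
$$\sup_{t\ge C\log d}\|X(t)-X_*\|_F\to0\quad\text{in probability.}$$

*In the second case, the persona returns at time $t_1=\log d/(2\lambda(\mu))$. Precisely, for each fixed $\gamma>0$, with probability tending to one, $h=o(1)$ before $(1-\gamma)t_1$, and $h=m+o(1)$ after $(1+\gamma)t_1$ outside a set of times of measure $O(\sqrt{\log d})$.*

Appendix B contains the proof. Spare rank gives no protection: if $r>r_T$ then $\beta_r=0$, so every error allowed by the theorem leads to full regrowth.

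We can evaluate the threshold when the first run is modelled, as by Gilligan-Lee et al., as an average of noisy gradients.

**Corollary 1 (Critical noise level).** *Let $(u,v)$ be the top singular pair of $M+\nu\,\Xi/\sqrt d$. Here $0<\nu<\sigma$, and $\Xi$ is a standard Gaussian matrix independent of the initialisation. Then Theorem 1 applies with*
$$\lim\mu=\frac\nu2\left(\frac\nu\sigma+\sqrt{4-\frac{3\nu^2}{\sigma^2}}\right)\in\Big(\nu,\ \tfrac{2}{\sqrt3}\nu\Big].$$
*In particular, the persona is removed if $\nu<\frac{\sqrt3}2\beta_r$, and it regrows in full if $\nu\ge\beta_r$.*

Appendix C contains the proof. As $\sigma$ grows, the identification angle shrinks like $\nu/\sigma$, but the remnant stays near $\nu$. For a nearly flat task spectrum with $r\le r_T$, we have $\beta_r\approx\|T\|_F/\sqrt{r_T}$. The tolerable noise therefore falls as the task becomes more complex.

Regrowth also occurs when the noise is small in Frobenius norm, as Gilligan-Lee et al. assume. Take noise $\nu(gv_S^\top+u_Sg'^\top)$ with independent $g,g'\sim N(0,I/d)$. Up to $O_{\mathbb P}(d^{-1/2})$, the first run then returns $\left(\begin{smallmatrix}\sigma&\nu\\ \nu&0\end{smallmatrix}\right)\oplus T$. Theorem 1 applies with $\tan2\theta=\tan2\theta'=2\nu/\sigma$ in the limit, and again $\mu\to\nu$ as $\sigma\to\infty$.

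### 2.4 Other initialisations: regrowth or divergence

One might hope that a different initialisation finds a stable solution with small $h$. The next theorem rules this out above the threshold, and it does not need $d\to\infty$.

Call $(u,v)$ *generic* if $u\notin\operatorname{col}M$, $v\notin\operatorname{row}M$, and no $j\le r_T$ has $u^\top u_j=v^\top v_j=0$. Almost every pair is generic when $d\ge r_T+2$.

**Theorem 2 (Regrow or diverge).** *Under Assumptions 1–2, let $(u,v)$ be generic and let $r\le r_T+1$. For Lebesgue-almost every initial $(B,A)$, either $|h(t)|\to\infty$, or $X(t)$ has a limit $X_\infty$ satisfying (a) and (b).*

*(a) If $r=r_T+1$, then $X_\infty=X_{\rm naive}=M$ exactly.*

*(b) Fix $r$, the singular values and the angles, with $\mu\ne\beta_r$. For every $\eta>0$ there is $\delta_0>0$, independent of $d$, such that the following holds when $\delta\le\delta_0$. Either $\|X_\infty-X_{\rm naive}\|_F\le\eta$, or else $\mu<\beta_r$ and $\|X_\infty-X_{\rm clean}\|_F\le\eta$.*

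*Divergence does occur. If $\mu\ne\beta_r$, $n<\beta_{r-1}$ and $\delta$ is small enough, then $h(t)\to-\infty$ from a set of initialisations of positive measure.*

Appendix D contains the proof. Since $u_S^\top Xv_S=h\cos\theta\cos\theta'+O(1)$, these divergent runs install the reversed persona with unbounded strength.

### 2.5 Algorithm

Both failures arise because nothing pulls $h$ back towards zero. The following change to the second run adds such a force.

> **Algorithm 1 (Anchored projection).** At each step and each site:
> 1. Compute the weight gradient $G$ and the scalar $h=(u^\top B)(Av)$.
> 2. Set $G\leftarrow P(G)+h\,uv^\top$.
> 3. Update $B$ and $A$ with gradients $GA^\top$ and $B^\top G$.

This is a quadratic penalty on the deleted coordinate, at an extra cost of $O(rd)$. For comparison, projected training of an unfactored matrix, $\dot X=P(M-X)$ with $X(0)=0$, converges to $P(M)$.

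**Proposition 1 (Anchoring).** *The gradient flow of Algorithm 1 converges from every initialisation, and its limit satisfies $\|X_\infty\|_{\rm op}\le\|P(M)\|_{\rm op}\le\mu+2\beta_1$. From almost every initialisation, $X_\infty$ is a best rank-$r$ approximation of $P(M)$.*

Appendix E contains the proof. In the setting of Corollary 1, this bound does not grow with $\sigma$.

## 3 Related work

Gilligan-Lee et al. (2026) discuss leakage past their projection, attribute it to AdamW, and measure it to be small after one epoch. Chavan et al. (2026) also distinguish projecting gradients from projecting optimiser updates. The leakage studied here comes from the factorisation and is present under plain gradient flow.

The closest mathematical work concerns implicit bias in matrix factorisation. Razin and Cohen (2020) give a $2\times2$ completion problem whose single missing entry diverges, which is the prototype of our divergent case. Li, Luo and Lyu (2021) relate infinitesimal initialisation to greedy low-rank learning under additional assumptions, and their picture suggests the competition between $\mu$ and $\beta_r$. Bai, Zhao and Zhang (2024) observe numerically that one missing entry is imputed at minimum rank, and obtain this under a condition on the dynamics. Stöger and Soltanolkotabi (2021) and Jin et al. (2023) analyse whole trajectories under restricted isometry. That property fails here, since nearly all of the persona lies in the hidden entry. Xu et al. (2025) analyse LoRA with small random initialisation for a fully observed rank-one change. Theorem 1 assumes nothing about the trajectory and covers every fixed rank and initialisation scale.

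The landscape guarantee of Ge, Lee and Ma (2016) needs incoherence, random sampling and a regulariser. General deterministic patterns can have exponentially many spurious minima (Yalcin et al., 2022). Theorem 2 treats one hidden entry with an arbitrarily coherent target, including adapters of rank below that of the target.

Our proofs use the balancedness invariant (Du, Hu and Lee, 2018), the fill-in bound behind EM (Srebro and Jaakkola, 2003), graph coordinates for flows of subspaces (Helmke and Moore, 1994), and the Grassmannian view of completion (Keshavan, Montanari and Oh, 2010).

## 4 Examples

The table evaluates Corollary 1 for $r=4$, $\nu=1$ and a nearly flat task with $\|T\|_F=4$. The entries are limits computed from the formulas; we ran no experiments. The last two columns give the fraction $u_S^\top X_\infty v_S/\sigma$ of the persona that is retained. For an unfactored matrix this fraction is $1-\cos^2\theta\cos^2\theta'$.

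| $\sigma$ | $r_T$ | $\cos\theta\cos\theta'$ | $\mu$ | $\beta_r$ | Unfactored | LoRA |
|---|---|---|---|---|---|---|
| 10 | 9 | 0.99 | 1.05 | 1.33 | 2% | 0% |
| 10 | 25 | 0.99 | 1.05 | 0.80 | 2% | 100% |
| 100 | 25 | 0.9999 | 1.005 | 0.80 | 0.02% | 100% |

**Scope.** Our results concern one linear site under gradient flow without weight decay. They do not cover AdamW, or an implementation that enforces $u^\top BAv=0$ directly on the factors. The dimension needed in Theorem 1 can be very large when the angles are small, and Theorem 2 gives no rate. The results do not contradict the reported experiments. They do show that a small measured leak does not certify a longer run, because $h$ stays near zero until about time $t_1$.

## 5 Conclusion

Deleting a coordinate of the weight gradient hides that coordinate from a LoRA adapter, which then imputes it. The persona returns when its remnant is stronger than the weakest task mode that the adapter could otherwise hold. Identification error should therefore be compared with that task mode, and the deleted coordinate should be anchored.

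## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Bah, Rauhut, Terstiege, Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11.
- Bai, Zhao, Zhang (2024). Connectivity shapes implicit regularization in matrix factorization models for matrix completion. arXiv:2405.13721.
- Baldi, Hornik (1989). Neural networks and principal component analysis. *Neural Networks* 2.
- Benaych-Georges, Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
- Betley et al. (2025). Emergent misalignment. *ICML*.
- Chavan et al. (2026). Towards continual learning: mitigating forgetting with subspace tuning. arXiv:2610.22293.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
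- Ge, Lee, Ma (2016). Matrix completion has no spurious local minimum. arXiv:1605.07272.
- Gilligan-Lee, Egan, Zhu, O'Riordan (2026). Unsupervised identification and removal of spurious correlations during fine-tuning. arXiv:2605.27676.
- Helmke, Moore (1994). *Optimization and Dynamical Systems*. Springer.
- Hu et al. (2022). LoRA: low-rank adaptation of large language models. *ICLR*.
- Jin, Li, Lyu, Du, Lee (2023). Understanding incremental learning of gradient descent. *ICML*.
- Keshavan, Montanari, Oh (2010). Matrix completion from a few entries. *IEEE Trans. Inf. Theory* 56.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*.
- Razin, Cohen (2020). Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*.
- Srebro, Jaakkola (2003). Weighted low-rank approximations. *ICML*.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
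- Xu et al. (2025). Understanding the learning dynamics of LoRA. arXiv:2503.06982.
- Yalcin, Zhang, Lavaei, Sojoudi (2022). Factorization approach for low-complexity matrix completion problems. arXiv:2110.10279.

## A Preliminaries

Matrix norms are Frobenius norms unless marked otherwise.

**Coordinates.** For small $\delta$, apply Gram–Schmidt to $u,u_S,u_1,\dots,u_{r_T}$ and to $v,v_S,v_1,\dots,v_{r_T}$. Call the resulting coordinates *active*. The target is supported on them and equals $K(m)\oplus\operatorname{diag}(\beta_j)+O(\delta)$. We call the problem with $\delta=0$ *decoupled*.

**Filling in.** Let $Y(x)=P(M)+x\,uv^\top$. Then $R=Y(h)-X$, and for every $x$,
$$2L(X)=\|Y(x)-X\|^2-(x-h(X))^2.\tag{2}$$
By Eckart–Young, every $X$ of rank at most $r$ satisfies
$$2L(X)\ge\varphi(h(X)),\qquad \varphi(x):=\sum_{j>r}\sigma_j(Y(x))^2.\tag{3}$$

**Convergence.** Put $Z=\binom{B}{A^\top}$ and $J=\operatorname{diag}(-I,I)$. We have $\int\|\dot Z\|^2dt\le L(0)$, so solutions exist for all $t\ge0$. Differentiation shows that $D=Z^\top JZ=AA^\top-B^\top B$ is constant.

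With $\Omega=B^\top B$, we have $\|X\|^2=\operatorname{tr}(\Omega(\Omega+D))$, so a bound on $X$ gives a bound on $Z$. The loss bounds $P(X)$. Hence a bound on $h$ gives a bound on $Z$.

A trajectory of an analytic gradient flow either converges or tends to infinity in norm (Łojasiewicz; see Absil et al., 2005). Thus either $Z(t)$ converges or $|h(t)|\to\infty$.

**Lemma 1.** *In the decoupled problem, if $r\le r_T+1$, then $X_{\rm naive}$ is a strict local minimiser of $L$ among matrices of rank at most $r$. If $\mu<\beta_r$, so is $X_{\rm clean}$.*

*Proof.* Near $x=m$ we have $\varphi(x)=\sigma_2(K(x))^2+\sum_{j\ge r}\beta_j^2$. This has a strict minimum at $m$, since $\det K(x)=n(x-m)$. If $\mu<\beta_r$, then $\varphi(x)=x^2+\text{const}$ near $x=0$. The unique best rank-$r$ approximations of $Y(m)$ and $Y(0)$ are $X_{\rm naive}$ and $X_{\rm clean}$ respectively, and their hidden entries are $m$ and $0$. Now apply (2) and (3). ∎

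## B Proof of Theorem 1 (All-or-nothing removal)

Put $\varepsilon=d^{-1/2}$ and $\Lambda=\log(1/\varepsilon)$, so that $t_1=\Lambda/\lambda(\mu)$. The constants $c,C>0$ are independent of $d$. We first treat the case $\lim\mu>\beta_r$.

The idea is to follow one positive direction in the persona coordinates. We show that it enters the column space of $Z$ and regrows before any competing direction becomes large.

**Block equations.** The inactive rows of $B$ stay zero. Split the other rows of $Z$ into the persona block $Z_K$ with four rows, the task blocks $Z_j$ with two rows each, and the inactive rows $Z_b$ of $A^\top$. Write $Z_{\rm act}$ for all the active rows.

When $D=s^2I+O(\varepsilon)$, equation (1) becomes
$$\dot Z_K=H(h)Z_K-Z_K\Omega+F_K,\qquad \dot Z_j=H_jZ_j-Z_j\Omega+F_j,\qquad \dot Z_b=-Z_b\Omega,\tag{4}$$
where $\|F\|\le C\varepsilon\|Z_{\rm act}\|$ and
$$H(x)=\begin{pmatrix}-s^2I&K(x)\\K(x)^\top&0\end{pmatrix},\qquad H_j=\begin{pmatrix}-s^2&\beta_j\\ \beta_j&0\end{pmatrix}.$$
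Each singular value $\beta$ contributes the eigenvalues $\lambda(\beta)$ and $-s^2-\lambda(\beta)$.

Let $w_j\propto(\lambda(\beta_j),\beta_j)$ be the unit top eigenvector of $H_j$. By Perron–Frobenius, the top eigenvalue $\lambda(\mu)$ of $H(0)$ is simple and has a positive unit eigenvector $\phi_0$. In particular $\mu':=\sigma_2(K(0))<\mu$, and this remains strict in the limit.

Let $k=\min(r-1,r_T)$. For large $C$, the following hold with probability as close to one as we wish:

- $\|D-s^2I\|\le C\varepsilon$ and $\|Z_{\rm act}(0)\|\le C\varepsilon$.
- The $k+1$ independent Gaussian rows $\phi_0^\top Z_K(0)$ and $w_j^\top Z_j(0)$, $j\le k$, form a matrix with least singular value at least $\varepsilon/C$.

It suffices to argue deterministically along any sequence with these properties.

**An invariant cone.** For a positive vector $z=(b_1,b_2,a_1,a_2)$, put $\xi=b_1/b_2$, $\zeta=a_1/a_2$ and $\rho=a_2/b_2$. Under $\dot z=H(h)z$,
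$$\begin{aligned}\dot\xi&=\rho\,[h\zeta+p-\xi(q\zeta+n)],\\ \dot\zeta&=\rho^{-1}[h\xi+q-\zeta(p\xi+n)],\\ \dot\rho&=p\xi+n+s^2\rho-\rho^2(q\zeta+n).\end{aligned}$$
Fix a small $\eta>0$, and let $\mathcal C$ be the cone
$$\eta\le\xi\le2p/n,\qquad \eta\le\zeta\le2q/n,\qquad 1/C\le\rho\le C.$$

Suppose $-\eta\le h\le2m+\eta$. At $\xi=2p/n$, the first bracket equals $(h-2m)\zeta-p<0$. At $\xi=\eta$, it is at least $p-O(\eta)>0$. The same argument applies to $\zeta$, and $\dot\rho$ points inward for large $C$.

So $\mathcal C$ is forward invariant for every continuous path $h(t)$ in this range. Its unit vectors have all coordinates at least $c$. Taking $h\equiv0$ and $t\to\infty$ shows that $\phi_0\in\mathcal C$.

**Stopping time.** Let $\phi(t)$ be the unit vector along the solution of $\dot z=H(h(t))z$ with $z(0)=\phi_0$. Let $Z_-$ collect the components that should stay small:
$$Z_K^\perp=(I-\phi\phi^\top)Z_K,\qquad (I-w_jw_j^\top)Z_j\ \ (j\le k),\qquad Z_j\ \ (j>k).$$
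Choose a constant $\lambda_*$ strictly between $\lambda(\beta_r)$ and $\lambda(\min(\lim\mu,\beta_k))$, and put $t_*=\Lambda/\lambda_*$.

Let $c_0\in(0,1)$ be a constant to be fixed below. Let $\bar t$ be the first time at which $t=t_*$, or $h\in\{-\eta,2m+\eta\}$, or $\|Z_-\|=\varepsilon^{c_0}$. Until further notice, all estimates are uniform on $[0,\bar t]$.

On this interval $Z$ is bounded and $Z^\top Z\succeq s^2I/2$. Since $\Omega\succeq0$, equation (4) gives $\|Z_{\rm act}\|\le C\varepsilon e^{Ct}$. Hence $\bar t\to\infty$ and
$$\|F\|\le C\varepsilon\min(1,\varepsilon e^{Ct}).\tag{5}$$
Also $Z_K=\phi\phi^\top Z_K+o(1)$ with $\phi$ positive, so $h\ge-o(1)$.

**The leading modes enter the column space of $Z$.** Solve
$$\dot\psi=-H(h)\psi+\lambda_0(t)\psi,\qquad \lambda_0=\phi_0^\top H(h)\psi,$$
backwards from $\psi(\bar t)=\phi_0$. The scalar $\lambda_0$ keeps $\phi_0^\top\psi=1$. In reversed time this is a rescaling of the linear flow above, so $\psi$ lies in $\mathcal C$ and is bounded.

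We have $\lambda_0=\lambda(\mu)+h\,\phi_0^\top(H(1)-H(0))\psi$, and the coefficient of $h$ lies in $[0,C]$. Therefore $\lambda_0\ge\lambda(\mu)-o(1)$.

On each fixed interval $[0,t_0]$ we have $h=o(1)$. The spectral gap of $H(0)$ then gives $|\psi(0)-\phi_0|\le Ce^{-ct_0}+o(1)$. Since $t_0$ is arbitrary, $\psi(0)=\phi_0+o(1)$.

Form an $r\times r$ matrix $Z_+$ whose row $0$ is $\psi^\top Z_K$ and whose rows $j=1,\dots,k$ are $w_j^\top Z_j$. If $k+1<r$, add the rows $O^\top Z_b(0)^\top Z_b(t)$, where the columns of $O$ are an orthonormal basis for the kernel of the first $k+1$ rows at time zero. These added rows initially equal $s^2O^\top+O(\varepsilon)$.

Let $x_i$ be column $i$ of $Z_+^{-1}$. At time zero, $|x_i|\le C/\varepsilon$ for $i\le k$, and $|x_i|\le C$ for $i>k$. By (4),
$$\dot Z_+=\operatorname{diag}(\lambda_i)Z_+-Z_+\Omega+F_+,\qquad \|F_+\|\le C\|F\|,$$
where $\lambda_i=\lambda(\beta_i)$ for $1\le i\le k$ and $\lambda_i=0$ for $i>k$. In $\Gamma=Z_bZ_+^{-1}$ the terms containing $\Omega$ cancel, so its columns satisfy
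$$\dot\Gamma_i=-\lambda_i\Gamma_i-\Gamma F_+x_i .$$

Since $\psi^\top\phi\ge c$, we have
$$c|x_i|\le|Zx_i|\le C+|\Gamma_i|+C\|Z_-\|\,|x_i|.$$
Thus $|x_i|\le C(1+|\Gamma_i|)$. In particular, $Z_+$ stays invertible while $\Gamma$ stays bounded.

As long as $\|\Gamma\|\|F\|\le\Lambda^{-2}$, Grönwall's inequality over a time $O(\Lambda)$ gives
$$|\Gamma_i(t)|\le C\varepsilon^{-1}e^{-\int_0^t\lambda_i}+C/\Lambda\quad(i\le k),\qquad |\Gamma_i(t)|\le C\quad(i>k).\tag{6}$$
Conversely, (5) and (6) give
$$\|\Gamma\|\|F\|\le C\varepsilon+C\min(e^{-\lambda_*t},\varepsilon e^{Ct})\le\varepsilon^c.$$
By continuity, (6) holds on all of $[0,\bar t]$.

Consequently, for each small fixed $\gamma>0$, we have $\Gamma_0=o(1)$ when $t\ge(1+\gamma)t_1$. We also have $\Gamma_i=o(1)$ for all $i\le k$ when $t\ge(1-\gamma)t_*$.

**A mode that has entered splits off.** Suppose $\Gamma_i=o(1)$ for some $i\le k$. Then $x_i$ is bounded and $Zx_i=w+o(1)$. Here $w$ is supported on the corresponding block, where it equals $\phi/(\psi^\top\phi)$ if $i=0$ and $w_i$ otherwise. As $Z$ is bounded, $|x_i|\ge c$.

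The same block of $Z$ equals $wg^\top+o(1)$ for some bounded $g$. From $Z^\top JZ=s^2I+o(1)$ we obtain
$$s^2x_i=(w^\top Jw)g+o(1),\qquad w^\top Jw=s^2|x_i|^2+o(1).$$
Put $\hat g=x_i/|x_i|$ and $z=(b,a)=w/|x_i|$. Up to $o(1)$,
$$\text{the block equals }z\hat g^\top,\qquad Z\hat g=z,\qquad |a|^2-|b|^2=s^2.\tag{7}$$
Hence, up to $o(1)$, the rows and columns of $X$ belonging to this block vanish outside it and equal $ba^\top$ inside it. For a task block, (7) and the identity $\beta^2-\lambda(\beta)^2=s^2\lambda(\beta)$ give $ba=\beta_i+o(1)$.

Call a time *slow* if $\|\dot Z\|^2\le\Lambda^{-1/2}$. The other times have total measure at most $L(0)\sqrt\Lambda$.

Consider the persona block at a slow time $t\ge(1+\gamma)t_1$. The coordinates of $z$ lie in $[c,C]$. Multiplying (1) by $\hat g$ gives $R_Ka=o(1)$ and $R_K^\top b=o(1)$, where
$$R_K=\begin{pmatrix}0&p-b_1a_2\\q-b_2a_1&n-b_2a_2\end{pmatrix}.$$
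The first coordinates of these two equations force the off-diagonal entries to be $o(1)$. The remaining entry is then $o(1)$ as well. Since $b_1a_1=(b_1a_2)(b_2a_1)/(b_2a_2)$ and $pq/n=m$, we conclude that
$$ba^\top=K(m)+o(1),\qquad h=m+o(1),\qquad H(m)z=|b|^2z+o(1).\tag{8}$$

**The other modes stay small.** By (4), the task components of $Z_-$ are at most
$$C\varepsilon(1+t)e^{\lambda(\beta_r)t}\le\varepsilon^{1-\lambda(\beta_r)/\lambda_*-o(1)}.$$

For the persona component, put $\Pi=I-\phi\phi^\top$, so that $\dot\phi=\Pi H(h)\phi$. Differentiating $\|Z_K^\perp\|^2=\|Z_K\|^2-|Z_K^\top\phi|^2$ gives
$$\tfrac12\tfrac{d}{dt}\|Z_K^\perp\|^2=\langle Z_K^\perp,\ H(h)Z_K^\perp-Z_K^\perp\Omega+F_K\rangle .$$
Thus $\|Z_K^\perp\|\le C\varepsilon(1+t)\exp\int_0^t\kappa$, where $\kappa=\lambda_{\max}(\Pi H(h)\Pi)\in[0,C]$. We bound $\kappa$ on three sets of times.

1. *Times $t\le(1-\gamma)t_1$.* Since $|h|\le\|Z_K\|^2$,
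$$\tfrac d{dt}\|Z_K\|\le(\lambda(\mu)+\|Z_K\|^2)\|Z_K\|+C\varepsilon.$$
While $\|Z_K\|^2\le1/\Lambda$, this yields
$$\|Z_K\|\le C\varepsilon e^{\lambda(\mu)t}\le C\varepsilon^\gamma.\tag{9}$$
By continuity, (9) holds throughout. So $h=o(1)$, and the spectral gap keeps $\phi=\phi_0+o(1)$. Hence $\kappa=\lambda(\mu')+o(1)$.

2. *Slow times $t\ge(1+\gamma)t_1$.* The matrix $H(m)$ has exactly one positive eigenvalue. By (8), $\phi$ is within $o(1)$ of its eigenvector. Hence $\kappa=o(1)$.

3. *All remaining times.* These have measure at most $2\gamma t_1+O(\sqrt\Lambda)$.

Together these give
$$\|Z_K^\perp\|\le\varepsilon^{1-\lambda(\mu')/\lambda(\mu)-C\gamma-o(1)},$$
with $C$ independent of $\gamma$ and $c_0$. Choose $\gamma$ small enough that this exponent has a positive limit. Then choose $c_0$ below the limits of both exponents. For large $d$, the norm $\|Z_-\|$ cannot reach $\varepsilon^{c_0}$.

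**The hidden entry stays in range.** We already have $h\ge-o(1)$. Suppose $h(\bar t)=2m+\eta$. Write $Z_K=z\hat g^\top+o(1)$, with $z=(b,a)\in\mathcal C$ and $|\hat g|=1$. Then $b_1a_1=2m+\eta+o(1)$, so the coordinates of $z$ lie in $[c,C]$. The cone inequalities give $b_1a_2\ge p+c$ and $b_2a_1\ge q+c$. Therefore
$$u^\top RA^\top Av=(p-b_1a_2)a_1a_2-b_1a_1\sum_{j\ge3}(A^\top\hat g)_j^2+o(1)\le-c .$$
Symmetrically, $u^\top BB^\top Rv\le-c$. So $\dot h<0$ at the first time $h$ reaches $2m+\eta$, which is impossible.

Hence $\bar t=t_*$. Pick a slow time $t_2\in[(1-\gamma)t_*,t_*]$. By (7), (8) and $Z_-=o(1)$, we have $X(t_2)=X_{\rm naive}+o(1)$.

**The case $\lim\mu<\beta_r$.** Let $Z_+$ have the rows $w_j^\top Z_j$ for $j\le r$, and impose the initial least-singular-value bound on these rows. Put all other active components, including the whole of $Z_K$, in $Z_-$. Choose $\lambda_*$ strictly between $\lambda(\max(\lim\mu,\beta_{r+1}))$ and $\lambda(\beta_r)$.

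Now $t_*\le(1-\gamma)t_1$ for small $\gamma$, so (9) controls both $Z_K$ and $h$. The task components of $Z_-$ are at most $C\varepsilon(1+t)e^{\lambda(\beta_{r+1})t}$. Hence $\bar t=t_*$ for small $c_0$. The derivations of (6) and (7) apply unchanged, and give $X(t_2)=X_{\rm clean}+o(1)$ at $t_2=t_*$.

**Trapping.** Suppose first that $r\le r_T+1$. The column space of $Z_b$ is constant, so after a rotation $X$ lives in a matrix space whose size does not depend on $d$. On this space, $L$ converges locally uniformly to a decoupled loss.

By Lemma 1, on any small sphere about $X_*$, the loss of every matrix of rank at most $r$ exceeds $L(X(t_2))$ once $d$ is large. The flow never crosses that sphere. It is therefore bounded, and it converges.

Suppose next that $r>r_T+1$, so that $X_*=M$. Let $\Pi_A$ project onto $\operatorname{row}A$ and $\Pi_M$ onto $\operatorname{col}M$. At time $t_2$, the unit vector $y\propto(a_2,-a_1)$ in the persona input plane satisfies $Ay=o(1)$ and $y^\top v\ge c$. Hence $|(I-\Pi_A)v|\ge c$ on a ball of small fixed radius about $Z(t_2)$. Also $|(I-\Pi_M)u|\ge c$.

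The error $\Delta=X-M$ satisfies $(I-\Pi_M)\Delta(I-\Pi_A)=0$. Substituting $\Delta=P(\Delta)+h(\Delta)uv^\top$ gives $\|\Delta\|\le C\|P(\Delta)\|$ on this ball. The same identity gives
$$\Delta=B'A+BA'+O(\|\Delta\|^2),\qquad B'=\Delta A^+,\quad A'=AM^+\Delta(I-\Pi_A).$$
The derivative of $L$ in the direction $(B',A')$ is therefore $\|P(\Delta)\|^2+O(\|\Delta\|^3)$, and that direction has norm $O(\|\Delta\|)$. So $\|\nabla L\|\ge c\sqrt L$ on a small enough ball. The remaining path then has length at most $2\sqrt{L(t_2)}/c=o(1)$.

In both cases $X(t)=X_*+o(1)$ for all $t\ge t_2$, and $t_2=O(\log d)$. The statement about $t_1$ follows from this together with (8) and (9). ∎

## C Proof of Corollary 1 (Critical noise level)

We use the square Gaussian case of Benaych-Georges and Nadakuditi (2012). For a signal of fixed rank with simple top singular value $\sigma>\nu$, the top singular value $z$ of the noisy matrix tends to $\sigma+\nu^2/\sigma$. Both $\cos^2\theta$ and $\cos^2\theta'$ tend to $1-\nu^2/\sigma^2$. The operator norm of the noise tends to $2\nu$.

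When $\theta=\theta'$, the eigenvalues of $K(0)$ are $\frac12\sigma\sin\theta\,(\sin\theta\pm\sqrt{4-3\sin^2\theta})$. This gives the formula for $\lim\mu$. Its ratio to $\nu$ is concave in $\nu/\sigma$, equals $1$ at both endpoints, and has maximum $2/\sqrt3$.

It remains to bound $\delta$. Let $\mathcal N$ be the symmetric dilation of the noise. Write the dilation of $M$ as $W\mathcal MW^\top$, where the columns of $W$ are $(u_i,0)$ and $(0,v_i)$ for $i\in\{S,1,\dots,r_T\}$. The singular vector equations show that $y=W^\top\binom uv$ satisfies
$$y=\sum_{j\ge0}z^{-j-1}\,W^\top\mathcal N^jW\,\mathcal My .$$

Given its singular values, the noise has independent Haar singular bases. So $W^\top\mathcal N^jW$ differs from $(\operatorname{tr}\mathcal N^j/2d)I$ by at most $C\|\mathcal N\|_{\rm op}^j/\sqrt d$ in conditional mean. Since $\lim z>2\nu$, these errors are geometrically summable. Hence
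$$y=g\mathcal My+O_{\mathbb P}(d^{-1/2}),\qquad g=\operatorname{tr}(z-\mathcal N)^{-1}/2d>0.$$

The persona coordinates of $y$ are bounded away from zero, which forces $g\to1/\sigma$. As $\beta_1<\sigma$, the matrix $I-g\mathcal M$ has a bounded inverse on the task coordinates. Thus $\delta=O_{\mathbb P}(d^{-1/2})$. Conditioning on $\Xi$ and applying Theorem 1 finishes the proof. ∎

## D Proof of Theorem 2 (Regrow or diverge)

By Appendix A, either $|h|\to\infty$ or $Z$ converges. For a smooth gradient flow, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (see Bah et al., 2022). It therefore suffices to classify *second-order points*, which satisfy
$$RA^\top=0,\qquad B^\top R=0,\qquad \|P(B'A+BA')\|^2\ge2\langle R,B'A'\rangle\quad\text{for all }B',A'.\tag{10}$$
When $X$ has rank $r$, this is second-order stationarity of $L$ on the manifold of rank-$r$ matrices.

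We use a standard fact (Baldi and Hornik, 1989): *a second-order point of $\|Y-\cdot\|^2$ on that manifold is a best rank-$r$ approximation of $Y$.* Indeed, a critical point is a sum of $r$ singular triples of $Y$. Suppose an omitted value $\sigma'$ exceeds a kept value $\sigma''$. Rotating the kept pair towards the omitted one by an angle $\omega$ then lowers the objective by $2\sigma''(\sigma'-\sigma'')\sin^2\omega$.

Use bases starting with $u$ and $v$, and write
$$M=\begin{pmatrix}*&\mathbf p^\top\\ \mathbf q&\bar M\end{pmatrix}.$$
Let $\bar X$ be the corresponding lower-right block of $X$. Since $u\notin\operatorname{col}M$ and $v\notin\operatorname{row}M$, the block $\bar M$ has rank $r_T+1$. Moreover $\mathbf q\in\operatorname{col}\bar M$ and $\mathbf p\in\operatorname{row}\bar M$.

**The block $\bar X$ has rank $r$.** Otherwise, up to transposition, $Bz\in\mathbb Ru$ for some $z\ne0$. In (10), take $B'=yz^\top$ and $A'=t\,zv^\top$. The left side does not depend on $t$, so $y^\top Rv=0$ for every $y$. Thus $Rv=0$.

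If $Bz\ne0$, then $B^\top R=0$ also gives $R^\top u=0$. If $Bz=0$, the same test with an arbitrary vector in place of $v$ gives $R=0$.

We cannot have $R=0$, since then $\bar M=\bar X$ would have rank below $r$. So $R$ has a singular pair $(y,w)$ with positive singular value, $y\perp u$ and $w\perp v$. By (10), $Xw=0$ and $X^\top y=0$. Since $M-X-R\in\mathbb R\,uv^\top$, the pair is also a singular pair of $M$. This contradicts genericity and Assumption 2.

**Two optimality properties.** First, (2) shows that $\frac12\|Y(h(X))-\cdot\|^2$ dominates $L$ and touches it at $X$. By the standard fact, $X$ is a best rank-$r$ approximation of $Y(h(X))$.

Second, let $\mathcal U=\operatorname{col}\bar X$ and $\mathcal V=\operatorname{row}\bar X$, and let $V$ be an orthonormal basis of $\mathcal V$. Then
$$X=\begin{pmatrix}f^\top Q^+g&f^\top V^\top\\ g&QV^\top\end{pmatrix},$$
where $Q$ and $[g,Q]$ both have rank $r$. Keep $f$ and $V$ fixed, and vary $[g,Q]$ over nearby rank-$r$ matrices. This gives a smooth family of rank-$r$ matrices on which
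$$2L=\big\|[\mathbf q,\bar MV]-[g,Q]\big\|^2+\text{const}.$$
So $[g,Q]$ is a best rank-$r$ approximation of $[\mathbf q,\bar MV]$. Together with the transposed argument, and writing $\Pi$ for orthogonal projectors, this gives
$$\begin{aligned}&\mathcal U\text{ is a top-}r\text{ eigenspace of }\bar M\Pi_{\mathcal V}\bar M^\top+\mathbf{qq}^\top,\\ &\mathcal V\text{ is a top-}r\text{ eigenspace of }\bar M^\top\Pi_{\mathcal U}\bar M+\mathbf{pp}^\top.\end{aligned}\tag{11}$$
It also gives $\mathcal U\subset\operatorname{col}\bar M$, $\mathcal V\subset\operatorname{row}\bar M$, and
$$X=\begin{pmatrix}\mathbf p^\top\bar X^+\mathbf q&\mathbf p^\top\Pi_{\mathcal V}\\ \Pi_{\mathcal U}\mathbf q&\bar X\end{pmatrix},\qquad \bar X=\Pi_{\mathcal U}\bar M\Pi_{\mathcal V}.\tag{12}$$

**Part (a).** If $r=r_T+1$, both inclusions are equalities. Then (12) gives $X=M$.

**Part (b): compactness.** Take any sequence of generic problems with $\delta\to0$, and a second-order point of each. It suffices to show that a subsequence converges to $X_{\rm naive}$, or to $X_{\rm clean}$ with $\mu<\beta_r$.

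By (12), all these points are supported on the active coordinates. There $\bar M\to N=\operatorname{diag}(n,\beta_1,\dots,\beta_{r_T})$, $\mathbf q\to qe$ and $\mathbf p\to pe$, where $e$ is the first basis vector. Pass to a subsequence along which $\mathcal U$ and $\mathcal V$ converge, and keep the same names for their limits. Property (11) persists. Since $N$ is invertible,
$$\mathcal U\subset N\mathcal V+\mathbb Re,\qquad \mathcal V\subset N\mathcal U+\mathbb Re.\tag{13}$$

We claim that $\Pi_{\mathcal U}N\Pi_{\mathcal V}$ has rank $r$. Otherwise some unit $w\in\mathcal V$ has $y=Nw\perp\mathcal U$. The matrix $G=N\Pi_{\mathcal V}N+q^2ee^\top$ then has range $N\mathcal V+\mathbb Re=\mathcal U\oplus\mathbb Ry$, and $y$ is its $(r+1)$th eigenvector. The Rayleigh quotient and interlacing give
$$|y|^2+q^2\frac{(e^\top y)^2}{|y|^2}\le\frac{y^\top Gy}{|y|^2}=\lambda_{r+1}(G)\le\lambda_r(N\Pi_{\mathcal V}N)\le|y|^2 .$$
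So $e\perp y$, and hence $e\in\mathcal U$. By symmetry $e\in\mathcal V$. But then $G$ has rank $r$, a contradiction.

By (12), the points therefore converge to a matrix $X$ whose block $\bar X$ has rank $r$. It is a second-order point of the decoupled problem, and a best rank-$r$ approximation of $Y=K(h)\oplus T$.

**Part (b): classification.** Project (13) onto the task coordinates. This shows that the projections of $\mathcal U$ and $\mathcal V$ have the same dimension, which is $r-1$ or $r$.

If the dimension is $r-1$, then $e\in\mathcal U\cap\mathcal V$. So $\bar Xe=ne$, and (12) gives $h=pq/n=m$. Thus $Y=M$ and $X=X_{\rm naive}$.

If the dimension is $r$, then $\operatorname{col}X$ projects injectively onto the task coordinates. It contains every left singular vector of $Y$ with value above $\sigma_r(Y)$, so $\|K(h)\|_{\rm op}\le\sigma_r(Y)$. It lies in the span of those with value at least $\sigma_r(Y)$, so $\sigma_r(Y)\le\beta_r$.

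If $\|K(h)\|_{\rm op}<\beta_r$, then $X=T_r$. Hence $h=0$ and $\mu<\beta_r$, as required.

It remains to exclude $\|K(h)\|_{\rm op}=\beta_r$. In that case
$$X=T_{r-1}+\beta_r(\cos\omega\,u_r+\sin\omega\,y)(\cos\omega\,v_r+\sin\omega\,w)^\top,$$
where $(y,w)$ is a top singular pair of $K(h)$ and $\cos\omega\ne0$. Varying $\omega$ leaves $\|Y-X\|$ unchanged. By (2), second-order stationarity forces the hidden entry $\beta_r\sin^2\omega\,(u^\top y)(v^\top w)$ to have zero derivative in $\omega$. Since $\cos\omega\neq0$, this gives $h=0$. Then $\mu=\beta_r$, contrary to assumption.

**Divergence.** As $x\to-\infty$, we have $\sigma_1(K(x))=|x|+O(1/|x|)$ and $|\det K(x)|=n|x|+pq$. Therefore
$$\sigma_2(K(x))=n+pq/|x|+O(x^{-2}).$$
If $n<\beta_{r-1}$, the decoupled $\varphi(x)$ equals $\sigma_2(K(x))^2+\sum_{j\ge r}\beta_j^2$ for very negative $x$. It approaches its limit from above.

So we can choose $x_2<x_1<-1$ with $\varphi(x_2)<\varphi(x_1)$. Let $X_2$ be a best rank-$r$ approximation of $Y(x_2)$. Since $h(X_2)=x_2+O(1)$, we may also arrange that $h(X_2)<x_1$.

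By (2) and (3), $L(X_2)$ is strictly below the infimum of $L$ over matrices of rank at most $r$ with $h=x_1$. Overlap with the task changes $\sqrt L$ by $O(\delta)$ uniformly. The strict inequality therefore persists for small $\delta$, on an open set of initial factors.

From that set, $h(t)<x_1$ for all $t$. By (a) and (b) with $\eta=1/2$, almost none of these trajectories converge. Hence $h\to-\infty$ along almost all of them. ∎

## E Proof of Proposition 1 (Anchoring)

The modified gradient is $P(X-M)+h\,uv^\top=X-P(M)$. So Algorithm 1 gives gradient flow on $\frac12\|BA-P(M)\|^2$. This loss bounds $X$, and the flow converges as in Appendix A.

Every critical point is a sum of singular triples of $P(M)$. Hence
$$\|X_\infty\|_{\rm op}\le\|P(M)\|_{\rm op}\le\mu+\|P(T)\|_{\rm op}\le\mu+2\beta_1.$$

From almost every initialisation, the limit is a second-order point. If it has rank $r$, it is optimal by the standard fact in Appendix D. Otherwise one factor is rank deficient, and the test used there for $Bz=0$ shows that the residual vanishes. ∎
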